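\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{paralist}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{nb}{Note}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}

\title{\bfseries Halphen's constant and the limits of low-rank methods for fidelity forced diffusion on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the diffusion step in graph-based classification can be compressed. The Euler, Strang, and Yoshida methods considered by Budd, Van Gennip, and Latz (2021) all replace the fidelity forced diffusion operator $e^{-\tau(\Delta+M)}$ by a diagonal matrix plus a matrix of low rank. Let $\Delta$ be the normalised Laplacian, let $s_l$ be the eigenvalues of $I-\Delta$, and let $H=1/9.28902\ldots$ be Halphen's constant. For fixed $\tau$, we show that the rank needed for operator norm accuracy $\delta$ is at most the number of products $|s_l|H^k$ which exceed $\delta$, up to changing $\delta$ by a power of $\log(1/\delta)$. We prove a matching lower bound. It holds with high probability for a heavy-tailed, vertex-dependent random fidelity parameter, on every graph with weights at most one whose degrees are large enough in terms of $\delta$ and the logarithm of the number of vertices. It follows that, with $k$ applications of a rank $K$ factor, the best worst-case error on graphs with a rank $K$ weight matrix is $H^k$, up to a power of $k$.

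The lower bound comes from an exact description of best rational approximation on an interval. For every continuous $f$, twice the error of best approximation of degree $k$ equals the largest possible $(k+1)$th eigenvalue of $f(X+uu^T-vv^T)-f(X)$. For a class of functions which includes the exponential, the logarithm, and the fractional powers, we also find the exact worst-case value of every singular value of a symmetric rank $K$ update. For these functions the standard upper bound by rational approximation is sharp, including its constant.

{\bf 2020 AMS Classification.} 65F60, 41A20, 15A18, 65F55, 05C50.
\end{abstract}

\section{Introduction}
In \cite{BGL}, Budd, Van Gennip, and Latz developed a semi-discrete implicit Euler (SDIE) scheme for the graph Allen--Cahn equation with fidelity forcing, which contains the Merriman--Bence--Osher (MBO) scheme. Every iteration of these schemes applies the matrix $e^{-\tau A}$, where $A=\Delta+M$, $\Delta$ is the graph Laplacian, and $M=\diag(\mu)$ holds the fidelity parameter. This matrix is too large to store. In \cite{BGL} the Laplacian is therefore compressed to rank $K$ and the exponential is computed by $k$ steps of the Strang formula. The error is $\bigO(k^{-2})$, or $\bigO(k^{-4})$ with Yoshida's method, plus an error from truncating the spectrum.

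In this paper, we ask what is the best that any method of this kind can do. The question owes its content to a generalisation made in \cite{BGL}, where $\mu_i$ may vary from vertex to vertex to express the statistical precision of each label. If the weight matrix has rank $K$ and $\mu$ takes two values, then $e^{-\tau A}$ is exactly a diagonal matrix plus a matrix of rank at most $2K$. For general $\mu$ we find that:
\begin{itemize}
\item each eigenvalue $s$ of $I-\Delta$ costs about $\log(|s|/\delta)/\log(9.28902\ldots)$ units of rank at accuracy $\delta<|s|$; and
\item this cost cannot be avoided if the leading eigenvectors are delocalised and the $\mu_i$ are drawn independently from a suitable heavy-tailed law.
\end{itemize}

\subsection{Contributions of this work}
Write $E_k(f;J)$ for the error of best uniform approximation of $f$ on a compact interval $J$ by real rational functions of degree at most $k$. Our results are as follows.
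\begin{itemize}
\item For every continuous $f:J\to\R$,
\[
2E_k(f;J)=\max\lambda_{k+1}\big(f(Y)-f(X)\big),
\]
where the maximum is over real symmetric $X,Y$ with spectra in $J$ and with $Y-X$ of the form $uu^T-vv^T$ (Theorem \ref{eigthm}).
\item If all the L\"owner determinants of $f$ are non-zero, then the supremum of $\sigma_j(f(Y)-f(X))$ over real symmetric $X,Y$ with spectra in $J$ and $\rank(Y-X)\leq K$ is exactly $2E_k(f;J)$, for all $kK<j\leq(k+1)K$ (Theorem \ref{svthm}). For $e^{-x}$ on $[0,\infty)$ this supremum is asymptotic to $4H^{k+1/2}$ (Corollary \ref{expcor}).
\item Let $\Delta$ be normalised, fix $\tau$, and let $N_G(\delta)$ count the products $|s_l|H^k$ which exceed $\delta$. With $\kappa=C\log^{22}(1/\delta)$, rank $N_G(\delta/\kappa)$ suffices for accuracy $\delta$ on every graph and for every $\mu$. Under the delocalisation and randomness assumptions above, rank $N_G(\kappa\delta)$ is necessary (Theorem \ref{rankthm} and Corollary \ref{densecor}). These bounds account for spectrum truncation and time stepping together.
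\item Take any graph whose weight matrix has rank $K$. After replacing each vertex by $\bigO(k^5)$ copies and choosing $\mu$ suitably, every linear method built from diagonal matrices and $k$ matrices of rank $K$ has error at least $ck^{-22}H^k$. An error of $\bigO(H^k)$ is attainable for all $\mu$ (Proposition \ref{methodprop} and Corollary \ref{ratecor}).
\end{itemize}

\subsection{Background}
Graph classification by the fidelity forced Allen--Cahn equation is due to Bertozzi and Flenner \cite{BF}, and its MBO counterpart to Merkurjev, Kosti\'c, and Bertozzi \cite{MKB}. Both use the Nystr\"om extension to compress the Laplacian. In \cite{BGL} the Euler method of \cite{MKB} was replaced by the Strang formula, and it was observed numerically that spectrum truncation can erase the gain from a higher-order method. None of these papers gives a lower bound.

After compression, $A$ is a low-rank update of a diagonal matrix. Bernstein and Van Loan \cite{BVL} showed that a rational function of degree $k$ turns a rank one update into an update of rank at most $k$. Beckermann, Kressner, and Schweitzer \cite{BKS}, and these authors with Cortinovis \cite{BCKS}, developed Krylov methods for low-rank updates of matrix functions, with errors bounded in terms of polynomial and rational approximation respectively. This is the closest earlier work, and the upper bound in Corollary \ref{gencor} below is a standard consequence of its ideas. Upper bounds for the singular values of L\"owner matrices are given in \cite{BT}. We know of no matching lower bound for updates of the exponential, nor of an earlier converse for general continuous functions.

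Rational approximation of $e^{-x}$ on $[0,\infty)$ was studied by Cody, Meinardus, and Varga \cite{CMV}. Its rate $H$ was established by Gonchar and Rakhmanov \cite{GR}, and the sharp asymptotics conjectured by Magnus were proved by Aptekarev \cite{Apt}. The problem for the $\varphi$-functions is treated in \cite{Sch}. These results limit methods of the form $r(A)$ with $r$ rational. They do not by themselves limit a low-rank approximation which is chosen with full knowledge of $A$.

Theorem \ref{eigthm} is an analogue for an interval of the theorem of Adamjan, Arov, and Kre\u{\i}n \cite{AAK}, which identifies errors of meromorphic approximation on the circle with singular values of a Hankel operator. On an interval that theory gives near-best approximations \cite{TG}. Our proofs use several existing ideas. That the levelled error on an alternation set solves a symmetric eigenvalue problem is the basis of the rational Remez algorithm, see \cite{FNTB}. The link between divided differences and rank one updates goes back to L\"owner \cite{Low}. The zero counting in Lemma \ref{examples} is classical in rational approximation \cite{Braess}, and the use of sign patterns to identify an extremal singular vector is familiar from the theory of $n$-widths \cite{Pinkus}.

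\subsection{Groundwork}\label{Gwork}
We use the setting of \cite{BGL}. A graph $G$ is finite and connected, with vertex set $V$, $|V|\geq2$, and symmetric weights $\omega_{ij}\geq0$ with $\omega_{ii}=0$. Its degrees are $d_i:=\sum_j\omega_{ij}$, and $D:=\diag(d)$. A fidelity parameter is any $\mu:V\to[0,\infty)$, and $M:=\diag(\mu)$. Fidelity forced diffusion for a time $\tau>0$ is the affine map $u\mapsto e^{-\tau(\Delta+M)}u+b$. The vector $b$ is computed only once, so we study the linear part.

Conjugation by $D^{1/2}$ takes the random walk Laplacian $I-D^{-1}\omega$ to the symmetric normalised Laplacian. It takes the degree-weighted operator norm of \cite{BGL} to the Euclidean one, and it preserves ranks and diagonal matrices. We therefore cover both Laplacians by working in the Euclidean operator norm $\|\cdot\|$ with
\[
\tilde\omega:=D^{-1/2}\omega D^{-1/2},\qquad A:=I+M-\tilde\omega .
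\]
The eigenvalues $s_1,\dots,s_{|V|}$ of $\tilde\omega$ lie in $[-1,1]$ and include $1$. In particular $A$ is positive semi-definite.

\begin{mydef}
For fixed $\tau>0$, let $\rk_\delta(G,\mu)$ be the least rank of a complex matrix $R$ such that $\|e^{-\tau A}-\Theta-R\|\leq\delta$ for some complex diagonal matrix $\Theta$.
\end{mydef}

We list eigenvalues $\lambda_j$ and singular values $\sigma_j$ in decreasing order, with $\sigma_j:=0$ beyond the size of the matrix. Recall that $\sigma_{j+1}(F)$ is the distance from $F$ to the matrices of rank at most $j$, and that the singular values of a Kronecker product are the products of those of its factors. We have $\sigma_j(BFB'^T)\leq\|B\|\|B'\|\sigma_j(F)$. Applying this to left inverses, if $|Bx|\geq a|x|$ and $|B'x|\geq a'|x|$ for all $x$, then
\begin{equation}\label{svlower}
\sigma_j(BFB'^T)\geq aa'\sigma_j(F).
\end{equation}
We write $f[y,x]:=(f(y)-f(x))/(y-x)$ and $f[x,x]:=f'(x)$. If $p$ is a polynomial and $p[y,x]=\sum_a\phi_a(y)\psi_a(x)$ for polynomials $\phi_a,\psi_a$, then for square matrices $X,Y$
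\begin{equation}\label{dd}
p(Y)-p(X)=\sum_a\phi_a(Y)(Y-X)\psi_a(X).
\end{equation}
To see this, substitute for $y$ and $x$ the commuting operators of left multiplication by $Y$ and right multiplication by $X$, and apply the result to $I$.

The \emph{degree} of a real rational function $p/q$ in lowest terms is $\max\{\deg p,\deg q\}$. We will use two results on rational approximation.

\begin{thm}[Alternation, see {\cite[Theorem 24.1]{ATAP}}]\label{alt}
Let $f:J\to\R$ be continuous on a compact interval. Then $E:=E_k(f;J)$ is attained by some $r$ with no poles in $J$. If $E>0$ and $r$ has degree $m$, then $f-r$ takes the values $\pm E$ alternately at $k+m+2$ increasing points of $J$.
\end{thm}

\begin{thm}[\cite{GR,Apt}]\label{halphen}
Let $h_k$ be the error of best uniform approximation of $e^{-x}$ on $[0,\infty)$ by real rational functions of degree at most $k$. Then $h_k=2H^{k+1/2}(1+o(1))$, where $H=1/9.28902\ldots$
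\end{thm}

As each $h_k$ is positive, the ratio $h_k/H^k$ lies between two positive absolute constants.

\subsection{Paper outline}
Section \ref{updatesec} proves the exact formulae for low-rank updates, and does not involve graphs. Its extremal matrices are not subject to the constraints of a normalised Laplacian. Section \ref{graphsec} transfers the lower bound to graphs, proves the matching upper bound, and draws the consequences for the methods of \cite{BGL}.

\section{Low-rank updates and best rational approximation}\label{updatesec}
In this section $J$ is a compact interval, and a \emph{pair on $J$} consists of two real symmetric matrices $X,Y$ of the same size with spectra in $J$.

\subsection{Updates of rational functions}
We first need to control the signs of the eigenvalues of a rational update, as well as its rank.

\begin{lem}\label{inertia}
Let $r$ be a real rational function of degree $m$ with no poles in $J$, and let $X,Y$ be a pair on $J$.
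\begin{enumerate}[i.]
\item \emph{(Cf. \cite{BVL}.)} We have $\rank(r(Y)-r(X))\leq m\rank(Y-X)$.
\item If $Y-X=uu^T-vv^T$, then $r(Y)-r(X)$ has at most $m$ positive and at most $m$ negative eigenvalues.
\end{enumerate}
\end{lem}
\begin{proof}
We may assume $m\geq1$. Write $r=p/q$ in lowest terms, and define the symmetric $m\times m$ B\'ezout matrix $\beta$ by
\begin{equation}\label{bezout}
p(y)q(x)-q(y)p(x)=(y-x)\sum_{a,b=0}^{m-1}\beta_{ab}y^ax^b.
\end{equation}
Write $Y-X=W\Sigma W^T$ with $\Sigma$ diagonal. For $t\in[0,1]$ the matrix $X_t:=(1-t)X+tY$ has spectrum in $J$, so we can define
\[
B_t:=q(X_t)^{-1}\big[W,\ X_tW,\ \dots,\ X_t^{m-1}W\big].
\]
Making the substitution used for \eqref{dd} in \eqref{bezout} gives
\begin{equation}\label{factor}
r(X_t)-r(X)=t\,B_t(\beta\otimes\Sigma)B_0^T .
\end{equation}
Taking $\Sigma$ of size $\rank(Y-X)$ and $t=1$ proves (i).

For (ii), take $W=[u,v]$ and $\Sigma=\diag(1,-1)$, and suppose first that $B_0$ is injective. By induction on $a$, the columns of $X_t^aW-X^aW$ lie in the span of the columns of $W,\dots,X^{a-1}W$. Hence every $B_t$ is injective. The matrices $B_t(\beta\otimes\Sigma)B_0^T$ are continuous in $t$, symmetric by \eqref{factor}, and of constant rank, so they have constant inertia. At $t=0$ their numbers of positive and negative eigenvalues are those of $\beta\oplus(-\beta)$, and both equal $\rank\beta\leq m$.

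In general, replace $X$ by $X\oplus xI_{2m}$ for some $x\in J$ and append zero rows to $W$. This only adds zero eigenvalues to $r(Y)-r(X)$. Injectivity of $[W,\dots,X^{m-1}W]$ is the non-vanishing of a polynomial in $(X,W)$. This polynomial is not identically zero: take $X$ diagonal with distinct entries, and let $u,v$ be the indicator vectors of disjoint sets of size $m$. So our pair is a limit of pairs with $B_0$ injective, on a slightly larger interval which still contains no pole. The numbers of positive and of negative eigenvalues cannot increase in the limit.
\end{proof}

The next lemma is classical \cite{Low}.

\begin{lem}\label{interlace}
Let $x_1<y_1<x_2<\dots<x_n<y_n$. Then there is a vector $u$ with positive entries such that $\diag(x)+uu^T$ has eigenvalues $y_1,\dots,y_n$.
\end{lem}
\begin{proof}
Set $u_j^2:=\prod_i(y_i-x_j)/\prod_{i\neq j}(x_i-x_j)$, which is positive by the interlacing. The polynomials $\det(\diag(x)+uu^T-tI)$ and $\prod_i(y_i-t)$ have the same leading term and agree at $t=x_1,\dots,x_n$.
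\end{proof}

\subsection{An eigenvalue formula for continuous functions}
\begin{thm}\label{eigthm}
For every continuous $f:J\to\R$ and every $k\geq0$,
\[
2E_k(f;J)=\max\lambda_{k+1}\big(f(Y)-f(X)\big),
\]
where the maximum is over pairs on $J$, of size at least $k+1$, with $Y-X=uu^T-vv^T$ for some $u,v$. It is attained by a direct sum of at most two pairs, each with difference of rank at most one.
\end{thm}
\begin{proof}
Let $r$ be the best approximant, of degree $m\leq k$, and let $e:=f-r$ and $E:=E_k(f;J)$. For any admissible pair, Lemma \ref{inertia}(ii) gives $\lambda_{k+1}(r(Y)-r(X))\leq0$. Since $\|e(Y)-e(X)\|\leq2E$, Weyl's inequality gives $\lambda_{k+1}(f(Y)-f(X))\leq2E$.

If $E=0$ then equality holds for $X=Y$. Otherwise, the points from Theorem \ref{alt} bound $k+m+1$ consecutive intervals. Call one of these \emph{rising} if $e=-E$ at its left endpoint, and \emph{falling} otherwise. Closed intervals of the same kind are disjoint, so Lemma \ref{interlace} applies to the endpoints of each kind.

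From the rising intervals we get a pair with $Y_+-X_+=uu^T$, where the eigenvalues of $X_+$ are the left endpoints and those of $Y_+$ are the right endpoints. From the falling intervals we get a pair with $X_--Y_-=vv^T$, where the eigenvalues of $Y_-$ are the left endpoints and those of $X_-$ are the right endpoints. (If one kind does not occur, we omit its pair.) Let $X:=X_+\oplus X_-$ and $Y:=Y_+\oplus Y_-$. Then $e(Y)=EI$ and $e(X)=-EI$, so
\[
f(Y)-f(X)=r(Y)-r(X)+2EI .
\]
These matrices have size $k+m+1$, and $r(Y)-r(X)$ has at most $m$ negative eigenvalues. Hence $\lambda_{k+1}(f(Y)-f(X))\geq2E$.
\end{proof}

\begin{mydef}
Let $S_{j,K}(f;J)$ be the supremum of $\sigma_j(f(Y)-f(X))$ over all pairs on $J$ with $\rank(Y-X)\leq K$.
\end{mydef}

\begin{cor}\label{gencor}
For every continuous $f:J\to\R$, $K\geq1$, $k\geq0$, and $kK<j\leq(k+1)K$,
\[
2E_{2k}(f;J)\leq S_{j,K}(f;J)\leq2E_k(f;J).
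\]
\end{cor}
\begin{proof}
The upper bound follows from Lemma \ref{inertia}(i). For the lower bound, apply Theorem \ref{eigthm} with $2k$ in place of $k$. Of the $2k+1$ eigenvalues which are at least $2E_{2k}(f;J)$, one of the two summands has at least $k+1$. Take the direct sum of $K$ copies of that summand.
\end{proof}

\subsection{Exact singular values and the exponential}
For the exponential, Corollary \ref{gencor} leaves the rate between $H^2$ and $H$. We close this gap with a sign condition.

\begin{mydef}
A $C^1$ function $f$ on an open interval is \emph{L\"owner regular} if $\det(f[y_i,x_j])_{i,j=1}^n\neq0$ for all $n\geq1$ and all $x_1<\dots<x_n$ and $y_1<\dots<y_n$ in that interval.
\end{mydef}

The set of such tuples is convex, so the sign of the determinant depends only on $n$.

\begin{lem}\label{examples}
For $a>0$, the function $e^{-ax}$ is L\"owner regular on $\R$. The functions $e^{-a/x}$, $(1-e^{-x})/x$, $\log x$, and $x^\alpha$ with $\alpha\in\R\setminus\mathbb{Z}$ are L\"owner regular on $(0,\infty)$.
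\end{lem}
\begin{proof}
Suppose that $\sum_jc_jf[y_i,x_j]=0$ for all $i$, with $c\neq0$. Then
\[
\psi(t):=\prod_j(t-x_j)\cdot\sum_jc_jf[t,x_j]=q(t)f(t)-p(t),
\]
where $p,q$ are polynomials of degree less than $n$ and $q\neq0$. The function $\psi$ has at least $2n$ zeros counted with multiplicity, so $\psi^{(n)}=(qf)^{(n)}$ has at least $n$ by Rolle's theorem. For $e^{-ax}$, $\log x$, and $x^\alpha$, this derivative is a non-zero polynomial of degree less than $n$ multiplied by $e^{-at}$, $t^{-n}$, and $t^{\alpha-n}$ respectively. This is a contradiction.

For $e^{-a/x}$, apply the argument for $e^{-ax}$ to $t^{n-1}\psi(1/t)$. For $(1-e^{-x})/x$, the function $t\psi(t)=q-tp-qe^{-t}$ has at least $2n+1$ real zeros, including $0$. Its derivative of order $n+1$ has at most $n-1$, which again contradicts Rolle's theorem.
\end{proof}

\begin{thm}\label{svthm}
Let $f:J\to\R$ be continuous, and L\"owner regular in the interior of $J$. Then for all $K\geq1$, $k\geq0$, and $kK<j\leq(k+1)K$,
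\[
S_{j,K}(f;J)=2E_k(f;J).
\]
The supremum is approached by pairs with spectra in the interior of $J$.
\end{thm}
\begin{proof}
Let $r=p/q$ be the best approximant, in lowest terms and of degree $m$, and let $e:=f-r$ and $E:=E_k(f;J)$. By \eqref{bezout}, every matrix $(r[y_i,x_j])$ has rank at most $m$. Hence $e$ has at most $2m+1$ interior zeros, since $2m+2$ zeros would give a singular matrix $(f[y_i,x_j])$ of size $m+1$. Thus $E>0$. Theorem \ref{alt} gives at least $k+m+1$ interior zeros, so $m=k$ and there are $2k+2$ alternation points.

Replacing $f$ by $-f$ if necessary, we assume that $e=-E$ at the first of them, so that there are $k+1$ rising intervals. Fix $0<\epsilon<E$. Inside the $i$th rising interval choose $x_i<y_i$ with $e(x_i)=-\epsilon$ and $e(y_i)=\epsilon$. Let $X:=\diag(x)$ and $Y:=X+uu^T$ be given by Lemma \ref{interlace}. Then
\begin{equation}\label{Fshift}
F:=f(Y)-f(X)=r(Y)-r(X)+2\epsilon I .
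\end{equation}
We claim that $\sigma_{k+1}(F)=2\epsilon$. Taking $K$ copies of this pair and letting $\epsilon\uparrow E$ then proves the theorem, by the upper bound in Corollary \ref{gencor}.

Let $Q$ be orthogonal with $QY=\diag(y)Q$, and put $v:=Qu$. Then $(y_i-x_j)Q_{ij}=v_iu_j$. No row of $Q$ vanishes, so each $v_i\neq0$, and we choose the signs of the rows so that $v_i>0$. We have
\begin{equation}\label{loewner}
(QF)_{ij}=(f(y_i)-f(x_j))Q_{ij}=v_i\,f[y_i,x_j]\,u_j ,
\end{equation}
and likewise for $r$.

Next, we find an eigenvector of $F$. Let $\chi(t):=\prod_j(t-x_j)$ and $c_j:=q(x_j)/\chi'(x_j)$. Since $p$ and $q$ have degree at most $k$, partial fractions give
\[
\sum_jc_j\,r[y_i,x_j]=r(y_i)\frac{q(y_i)}{\chi(y_i)}-\frac{p(y_i)}{\chi(y_i)}=0 .
\]
So the vector $\zeta_j:=c_j/u_j$ lies in the kernel of $r(Y)-r(X)$, and $F\zeta=2\epsilon\zeta$ by \eqref{Fshift}. As $q$ has no zero in $J$, the entries of $\zeta$ strictly alternate in sign.

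By \eqref{loewner} and L\"owner regularity, $QF$ is invertible, and its minors of size $k$ are non-zero and share a sign. Let $\Omega:=\diag((-1)^j)$. By Cramer's rule, the entries of $\Omega(QF)^{-1}\Omega$ are non-zero and share a sign. Therefore
\[
\Omega F^{-2}\Omega=\big(\Omega(QF)^{-1}\Omega\big)\big(\Omega(QF)^{-1}\Omega\big)^T
\]
has positive entries. One of $\pm\Omega\zeta$ is a positive eigenvector of this matrix, with eigenvalue $(2\epsilon)^{-2}$. By the Perron--Frobenius theorem this is the largest eigenvalue, which proves the claim.
\end{proof}

\begin{cor}\label{expcor}
Let $kK<j\leq(k+1)K$. Over real positive semi-definite $X,Y$ with $\rank(Y-X)\leq K$,
\[
\sup\sigma_j\big(e^{-Y}-e^{-X}\big)=2h_k=4H^{k+1/2}(1+o(1)).
\]
\end{cor}
\begin{proof}
Apply Theorem \ref{svthm} on $[0,1]$ to $f(z)=e^{1-1/z}$, with $f(0)=0$. The substitution $z=1/(1+x)$ preserves degrees, so $E_k(f;[0,1])=h_k$. The map $X\mapsto(I+X)^{-1}$ is a bijection from the positive semi-definite matrices to the symmetric matrices with spectrum in $(0,1]$, and it preserves the ranks of differences.
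\end{proof}

\section{The rank of fidelity forced diffusion}\label{graphsec}
On a graph we cannot choose the update, which is $\tilde\omega$. We will show that, for a well-spread $\mu$, the singular values of the update of the exponential nevertheless behave like those of $\Gamma\otimes\tilde\omega$, for a matrix $\Gamma$ which does not depend on the graph. Section \ref{updatesec} then determines the singular values of $\Gamma$.

\subsection{Reduction to a polynomial}
Fix $\tau>0$, and define $g(z):=e^{\tau-2\tau/z}$ on $(0,2]$ and $g(0):=0$. Substituting $x=2\tau(1/z-1)$ shows that
\begin{equation}\label{gE}
E_k(g;[0,1])=e^{-\tau}h_k .
\end{equation}

\begin{lem}\label{polylem}
There is an integer $C_0=C_0(\tau)\geq2$ such that, for every integer $\ell\geq1$, some real polynomial $P$ of degree at most $m:=C_0\ell^2$ satisfies
\begin{equation}\label{eta}
\max_{[0,2]}|g-P|\leq\eta:=\tfrac14e^{-\tau}h_\ell .
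\end{equation}
\end{lem}
\begin{proof}
The function $g$ is smooth on $[0,2]$. For $z>0$ we have $\operatorname{Re}(1/w)\geq2/(3z)$ on the disc $|w-z|\leq z/2$. Cauchy's estimate and the inequality $x^\ell e^{-x}\leq\ell!$ give
\[
|g^{(\ell)}(z)|\leq\ell!\,(2/z)^\ell e^{\tau-4\tau/(3z)}\leq e^\tau\big(3\ell^2/(2\tau)\big)^\ell .
\]
By Jackson's theorem \cite[Chapter 4]{Cheney}, on an interval of length $2$ and for $m\geq2\ell$, some polynomial of degree at most $m$ is within $(\pi/m)^\ell\max|g^{(\ell)}|$ of $g$. This is at most $e^\tau(3\pi/(2\tau C_0))^\ell$. For large $C_0$ it is at most $\eta$ for all $\ell\geq1$, by Theorem \ref{halphen}.
\end{proof}

We fix $\ell$, $m$, and $P$ as in this lemma. Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the $L^2$ and uniform norms on $[0,1]$. Recall that $\|p_a\|_\infty^2=2a+1$, so that $\sum_{a<m}\|p_a\|_\infty^2=m^2$. For a polynomial $h$ of degree at most $m$, the Cauchy--Schwarz and Markov inequalities give
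\begin{equation}\label{markov}
\|h\|_\infty\leq(m+1)\|h\|_2,\qquad\|h'\|_\infty\leq2m^2\|h\|_\infty .
\end{equation}
We define the symmetric $m\times m$ matrix $\Gamma$ by
\[
P[y,x]=\sum_{a,b=0}^{m-1}\Gamma_{ab}\,p_a(y)p_b(x).
\]

\subsection{Comparison with a Kronecker product}
\begin{lem}\label{uplem}
For every pair $X,Y$ on $[0,1]$ and every $j$,
\[
\sigma_j\big(P(Y)-P(X)\big)\leq m^2\sigma_j\big(\Gamma\otimes(Y-X)\big).
\]
\end{lem}
\begin{proof}
Let $B_X:=[p_0(X),\dots,p_{m-1}(X)]$, and define $B_Y$ likewise. By \eqref{dd}, $P(Y)-P(X)=B_Y(\Gamma\otimes(Y-X))B_X^T$. Moreover $\|B_X\|^2=\|\sum_ap_a(X)^2\|\leq m^2$, and the same holds for $B_Y$.
\end{proof}

We next prove a reverse inequality. We prove it for submatrices, because a submatrix on disjoint sets of rows and columns is unaffected by the diagonal part of an approximation.

Let $z_1,\dots,z_n\in(0,1]$, let $U\in\R^{n\times K}$ have orthonormal columns and rows $u_i^T$, and let $\rho\in(0,1]$. We call a set $S\subseteq\{1,\dots,n\}$ \emph{$\rho$-sampling} if
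\begin{equation}\label{sampling}
\sum_{i\in S}\big(u_i^T\mathbf h(z_i)\big)^2\geq\frac\rho4\int_0^1|\mathbf h(z)|^2\,dz
\end{equation}
for every $\R^K$-valued polynomial $\mathbf h$ of degree at most $m$.

\begin{lem}\label{lowlem}
Let $\Sigma$ be an invertible real diagonal $K\times K$ matrix with $\|\Sigma\|\leq1$, and let
\[
X:=\diag(z),\qquad Y:=\big(X^{-1}-\tfrac12U\Sigma U^T\big)^{-1}.
\]
Then $Y$ has spectrum in $(0,2]$. If $S$ and $S'$ are $\rho$-sampling, then for every $j$ the submatrix with rows $S$ and columns $S'$ satisfies
\[
\sigma_j\big((P(Y)-P(X))_{SS'}\big)\geq\frac{\rho}{576\,m^9}\,\sigma_j(\Gamma\otimes\Sigma).
\]
\end{lem}
\begin{proof}
The first claim holds because $X^{-1}-\frac12U\Sigma U^T\succeq\frac12I$. By the Woodbury identity,
\[
Y-X=WTW^T,\qquad W:=XU,\qquad T:=(2I-\Sigma U^TXU)^{-1}\Sigma .
\]
Here $\|W\|\leq1$ and $\|\Sigma U^TXU\|\leq1$. Hence $\|T\|\leq1$ and $\sigma_j(\Gamma\otimes T)\geq\frac13\sigma_j(\Gamma\otimes\Sigma)$.

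Let $\mathcal P$ be the space of $\R^K$-valued polynomials of degree less than $m$, with the $L^2$ norm. Writing $\mathbf p=\sum_ap_ac_a$ with $c_a\in\R^K$ identifies it isometrically with $\R^m\otimes\R^K$. Define linear maps $\Phi_X,\Phi_Y:\mathcal P\to\R^n$ by $\Phi_X(pc):=p(X)Wc$ and $\Phi_Y(pc):=p(Y)Wc$, for scalar polynomials $p$ and $c\in\R^K$. By \eqref{dd},
\[
P(Y)-P(X)=\Phi_Y(\Gamma\otimes T)\Phi_X^T .
\]
Applying \eqref{dd} to $p$ also gives $\Phi_Y-\Phi_X=\Phi_Y\mathcal N$, where $\mathcal N:\mathcal P\to\mathcal P$ is defined by
\[
\mathcal N(pc)(t):=TW^T\diag\big(p[t,z_i]\big)Wc .
\]
The map $\mathcal N$ lowers degrees, so $I-\mathcal N$ is invertible and
\begin{equation}\label{mainfactor}
P(Y)-P(X)=\Phi_X(I-\mathcal N)^{-1}(\Gamma\otimes T)\Phi_X^T .
\end{equation}
For $t\in[0,1]$, the mean value theorem and \eqref{markov} give
\[
|\mathcal N\mathbf p(t)|\leq\sum_a\|p_a'\|_\infty|c_a|\leq2m^2\sum_a\|p_a\|_\infty|c_a|\leq2m^3\|\mathbf p\|_2 .
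\]
Thus $\|I-\mathcal N\|\leq3m^3$.

It remains to bound $\Phi_X$ from below. If $p$ has degree less than $m$ and $h(z):=zp(z)$, then $\|p\|_2\leq\|p\|_\infty\leq\|h'\|_\infty\leq4m^3\|h\|_2$ by \eqref{markov}. We apply this to each component of $\mathbf p$. Since $(\Phi_X\mathbf p)_i=z_iu_i^T\mathbf p(z_i)$, taking $\mathbf h(z)=z\mathbf p(z)$ in \eqref{sampling} gives
\[
|(\Phi_X\mathbf p)_S|\geq\frac{\sqrt\rho}{8m^3}\|\mathbf p\|_2,
\]
and likewise for $S'$. The result follows from \eqref{mainfactor} and \eqref{svlower}, as $(8m^3)^2\cdot3m^3\cdot3=576m^9$.
\end{proof}

Applying the two lemmas to suitable test matrices identifies the singular values of $\Gamma$.

\begin{prop}\label{Gammaprop}
For $0\leq k\leq\ell$,
\[
e^{-\tau}m^{-2}h_k\leq\sigma_{k+1}(\Gamma)\leq1728\,m^9h_k .
\]
\end{prop}
\begin{proof}
By Lemma \ref{examples}, Theorem \ref{svthm}, and \eqref{gE}, there is a pair on $[0,1]$ with $\rank(Y-X)=1$ and $\sigma_{k+1}(g(Y)-g(X))\geq\frac32e^{-\tau}h_k$. Since $h_\ell\leq h_k$, \eqref{eta} gives $\sigma_{k+1}(P(Y)-P(X))\geq e^{-\tau}h_k$. As $Y-X$ has rank one and norm at most one, Lemma \ref{uplem} gives the lower bound.

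For the upper bound, let $z_i$ and $w_i$ be the nodes and weights of the $(m+1)$-point Gauss--Legendre rule on $[0,1]$. Take $K=1$, $u_i=\sqrt{w_i}$, and $\Sigma=1$ in Lemma \ref{lowlem}. The rule is exact in degree $2m$, so the set of all indices is $1$-sampling. The matrices $g(X)$ and $g(Y)$ are $e^{-\tau(2X^{-1}-I)}$ and $e^{-\tau(2Y^{-1}-I)}$. The two matrices in brackets are positive semi-definite and differ by a matrix of rank one. By Corollary \ref{expcor} and \eqref{eta}, $\sigma_{k+1}(P(Y)-P(X))\leq2h_k+2\eta\leq3h_k$. Now apply Lemma \ref{lowlem}.
\end{proof}

\subsection{Matching bounds for the rank}
\begin{mydef}
For a graph $G$ and $\delta>0$, let
\[
N_G(\delta):=\#\big\{(l,k):1\leq l\leq|V|,\ k\geq0,\ |s_l|H^k>\delta\big\}=\sum_{l:\,|s_l|>\delta}\left\lceil\frac{\log(|s_l|/\delta)}{\log(1/H)}\right\rceil .
\]
Let $\Pi_\delta$ be the spectral projection of $\tilde\omega$ onto the eigenvalues with $|s_l|>\delta$. We write $K_\delta$ for its rank and $\nu_\delta:=\max_i(\Pi_\delta)_{ii}$ for its \emph{coherence}.
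\end{mydef}

For $\rho\in(0,1]$, a \emph{$\rho$-random fidelity parameter} has independent entries $\mu_i\geq0$ with
\[
\mathbb P(\mu_i>t)=\frac{2\rho}{2+t}\qquad(t\geq0).
\]
Thus each vertex belongs to the reference data with probability $\rho$, and in that case $2/(2+\mu_i)$ is uniform on $(0,1)$.

\begin{thm}\label{rankthm}
Let $\tau>0$ and $\rho\in(0,1]$. There is a constant $C\geq1$, depending only on $\tau$ and $\rho$, such that the following hold for every graph $G$ and every $\delta\in(0,1/e]$, with $L:=\log(1/\delta)$ and $\kappa:=CL^{22}$.
\begin{enumerate}[(a)]
\item For every fidelity parameter $\mu$,
\[
\rk_\delta(G,\mu)\leq N_G(\delta/\kappa).
\]
\item If $\mu$ is $\rho$-random, then with probability at least $1-CK_\delta L^2\exp\big(-1/(C\nu_\delta L^4)\big)$,
\[
\rk_\delta(G,\mu)\geq N_G(\kappa\delta).
\]
\end{enumerate}
\end{thm}
\begin{proof}
Take $\ell:=\lceil C_1L\rceil$ in Lemma \ref{polylem}. Since $H<1/e$, the quantity $m^{11}h_\ell$ is at most a constant depending on $\tau$ times $e^{-\ell}$. So we can choose $C_1=C_1(\tau)\geq1$ such that
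\begin{equation}\label{choice}
3456\,e^\tau m^{11}h_\ell\leq\delta .
\end{equation}
Note that $m=\bigO(L^2)$, and hence $m^{11}=\bigO(L^{22})$.

(a) Let $X:=2(3I+M)^{-1}$ and $Y:=2(2I+A)^{-1}$. This is a pair on $[0,1]$ with $X$ diagonal, $Y-X=\frac12Y\tilde\omega X$, and $e^{-\tau A}=e^\tau g(Y)$. By \eqref{eta} and \eqref{choice}, $e^{-\tau A}$ is within $\delta/2$ of
\[
e^\tau P(X)+e^\tau\big(P(Y)-P(X)\big).
\]
The first term is diagonal. By Lemma \ref{uplem}, the $j$th singular value of the second is at most $e^\tau m^2\sigma_j(\Gamma\otimes\tilde\omega)$. Truncating its singular value decomposition, we see that $\rk_\delta(G,\mu)$ is at most the number of $(l,k)$ with
\[
e^\tau m^2\sigma_{k+1}(\Gamma)|s_l|>\delta/2 .
\]
If $k\geq\ell$ then $\sigma_{k+1}(\Gamma)\leq\sigma_{\ell+1}(\Gamma)$, so Proposition \ref{Gammaprop} and \eqref{choice} rule this out. If $k<\ell$ then it implies $3456\,e^\tau m^{11}h_k|s_l|>\delta$. For large $C$ this gives $|s_l|H^k>\delta/\kappa$, by Theorem \ref{halphen}.

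(b) Write $\Pi_\delta\tilde\omega=U\Sigma U^T$, where $U$ has $K_\delta$ orthonormal columns and $\Sigma$ is diagonal. Then $|u_i|^2\leq\nu_\delta$. Let $z_i:=2/(2+\mu_i)$. Independently of $\mu$, put each vertex into one of two sets $S,S'$ by a fair coin toss.

We first show that both sets are likely to be $\rho$-sampling. Let $\phi:=(p_0,\dots,p_m)^T$ and
\[
\Xi_i:=\mathbf 1_{i\in S}\,\big(\phi(z_i)\otimes u_i\big)\big(\phi(z_i)\otimes u_i\big)^T .
\]
Then \eqref{sampling} says that $\sum_i\Xi_i\succeq\frac\rho4I$. The $\Xi_i$ are independent and positive semi-definite, with $\|\Xi_i\|\leq(m+1)^2\nu_\delta$. The law of $z_i$ dominates $\rho$ times Lebesgue measure on $(0,1)$, and $\sum_iu_iu_i^T=I$, so $\sum_i\mathbb E\,\Xi_i\succeq\frac\rho2I$.

The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} implies that, if independent positive semi-definite $d\times d$ matrices have norms at most $B$ and expected sum at least $aI$, then their sum has an eigenvalue below $a/2$ with probability at most $de^{-a/(8B)}$. Hence $S$ and $S'$ are both $\rho$-sampling, except with probability at most
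\[
2(m+1)K_\delta\exp\left(-\frac{\rho}{16(m+1)^2\nu_\delta}\right).
\]
This is bounded as in the statement, so we now assume that both sets are $\rho$-sampling.

Let $X,Y$ be as in Lemma \ref{lowlem}, and let $A':=I+M-U\Sigma U^T$. Then $Y=2(I+A')^{-1}$, so $g(Y)=e^{-\tau A'}$. Both $A$ and $A'$ are positive semi-definite and $\|A-A'\|\leq\delta$, so Duhamel's formula gives $\|e^{-\tau A}-e^{-\tau A'}\|\leq\tau\delta$. Suppose that $\|e^{-\tau A}-\Theta-R\|\leq\delta$ with $\Theta$ diagonal. Since $S$ and $S'$ are disjoint, $\Theta_{SS'}=P(X)_{SS'}=0$. As $\eta\leq\delta$, it follows that
\[
\big\|(P(Y)-P(X))_{SS'}-R_{SS'}\big\|\leq(2+\tau)\delta .
\]
By Lemma \ref{lowlem}, the rank of $R$ is at least the number of singular values of $\Gamma\otimes\Sigma$ which exceed $576(2+\tau)m^9\delta/\rho$.

Finally, let $|s_l|H^k>\kappa\delta$. Then $|s_l|>\delta$, so $s_l$ is an entry of $\Sigma$, and $H^k>\delta$, so $k\leq\ell$. By Proposition \ref{Gammaprop}, the corresponding singular value of $\Gamma\otimes\Sigma$ satisfies
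\[
\sigma_{k+1}(\Gamma)|s_l|>e^{-\tau}m^{-2}\frac{h_k}{H^k}\,\kappa\delta .
\]
For large $C$ this exceeds the threshold above. Hence $\rank R\geq N_G(\kappa\delta)$.
\end{proof}

Large degrees are enough to make the coherence small. The Gaussian weights used in \cite{BGL} satisfy the normalisation in the next corollary.

\begin{cor}\label{densecor}
In the setting of Theorem \ref{rankthm}, there is a constant $C'=C'(\tau,\rho)$ with the following property. If all weights are at most $1$, $\min_id_i\geq C'\delta^{-2}L^5\log|V|$, and $\mu$ is $\rho$-random, then with probability at least $1-1/|V|$,
\[
N_G(\kappa\delta)\leq\rk_\delta(G,\mu)\leq N_G(\delta/\kappa).
\]
\end{cor}
\begin{proof}
We have $\Pi_\delta\preceq\delta^{-2}\tilde\omega^2$ and $(\tilde\omega^2)_{ii}=\sum_j\omega_{ij}^2/(d_id_j)\leq1/\min_jd_j$. Thus $1/(\nu_\delta L^4)\geq C'L\log|V|$. The failure probability in Theorem \ref{rankthm}(b) is then at most $CL^2|V|^{1-C'L/C}$, which is at most $1/|V|$ for large $C'$.
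\end{proof}

\begin{nb}
Truncating the spectrum at $\delta$ and then applying a best rational approximant uses rank about $K_\delta L/\log(1/H)$. The count $N_G(\delta)$ charges each eigenvalue only for the distance from its own modulus down to $\delta$. For geometrically decaying eigenvalues it is about half as large.
\end{nb}

\subsection{Consequences for the Euler, Strang, and Yoshida methods}
\begin{mydef}
A \emph{$(k,K)$-method} computes a vector from an input $u$ by forming linear combinations, multiplying by diagonal matrices, and at most $k$ times multiplying by a matrix of rank at most $K$. Its coefficients and matrices may be complex, and may depend in any way on $G$, $\mu$, and $\tau$, but not on $u$.
\end{mydef}

With a rank $K$ Nystr\"om factor, $k$ steps of the Euler method of \cite{MKB} or of the Strang method of \cite{BGL} form a $(k,K)$-method, and $k$ steps of Yoshida's method form a $(3k,K)$-method. The definition also covers higher-order splittings, their linear combinations, and shifted linear solves by the Woodbury identity.

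\begin{prop}\label{methodprop}
A $(k,K)$-method applies a matrix $\Theta+R$ with $\Theta$ diagonal and $\rank R\leq kK$. Conversely, every such matrix is applied by some $(k,K)$-method.
\end{prop}
\begin{proof}
Replacing each low-rank matrix by zero gives a diagonal map $\Theta$. The inputs for which all $k$ low-rank products vanish form a subspace of codimension at most $kK$, and on it the method agrees with $\Theta$. Conversely, $R$ is a sum of $k$ matrices of rank at most $K$.
\end{proof}

Let $G^{(n)}$ be the graph obtained by replacing each vertex of $G$ by $n$ copies, with weight $\omega_{ij}$ between each copy of $i$ and each copy of $j$. Its normalised weight matrix is $\tilde\omega\otimes\frac1n\mathbf 1\mathbf 1^T$. So it has the same non-zero eigenvalues as $G$, and its coherence is at most $1/n$ for every $\delta$.

\begin{cor}\label{ratecor}
Let $\tau>0$, and let $G$ be a graph whose weight matrix has rank $K$. There are $c,C''>0$, depending on $G$ and $\tau$, such that for all $k\geq1$:
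\begin{enumerate}[i.]
\item For every $n$ and every $\mu$ on $G^{(n)}$, some $(k,K)$-method approximates $e^{-\tau A}$ with operator norm error at most $h_k$.
\item For every $n\geq C''k^5$ there is a $\mu$ on $G^{(n)}$ for which every $(k,K)$-method has operator norm error greater than $ck^{-22}H^k$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), let $r$ attain $h_k$. Then $\|e^{-\tau A}-r(\tau A)\|\leq h_k$. By Lemma \ref{inertia}(i), $r(\tau A)$ differs from the diagonal matrix $r(\tau(I+M))$ by a matrix of rank at most $kK$.

For (ii), apply Theorem \ref{rankthm}(b) to $G^{(n)}$ with $\rho=1$ and $\delta:=ck^{-22}H^k$, where $c<1$. Then $L\leq(25+\log(1/c))k$, and so
\[
\kappa\delta\leq Cc\,(25+\log(1/c))^{22}H^k .
\]
For small $c$ this is less than $|s_l|H^k$ for each of the $K$ non-zero eigenvalues, and then $N_{G^{(n)}}(\kappa\delta)\geq(k+1)K$. The failure probability is at most $CKL^2\exp(-n/(CL^4))$, which is less than $1$ for large $C''$. Hence some $\mu$ has $\rk_\delta(G^{(n)},\mu)>kK$, and Proposition \ref{methodprop} completes the proof.
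\end{proof}

For example, if $G$ is a single edge then $K=2$ and $G^{(n)}$ is the unweighted complete bipartite graph. No spectrum truncation is needed there, and yet the rate $H$ cannot be improved.

\begin{nb}
The lower bounds need $\mu$ to take many values. Suppose that $\tilde\omega$ has rank $K$ and that $\mu$ takes $t$ values. The restrictions of the columns of $\tilde\omega$ to the level sets of $\mu$ span a space of dimension at most $tK$. This space is invariant under $M$ and $\tilde\omega$, and $\tilde\omega$ vanishes on its orthogonal complement. Hence $e^{-\tau A}-e^{-\tau(I+M)}$ has rank at most $tK$. The experiments in \cite{BGL} have $t=2$, so our lower bounds concern the general scheme of that paper and do not apply to those experiments.
\end{nb}

\section{Conclusion}
We expressed the error of best rational approximation of any continuous function on a compact interval as an extremal eigenvalue of a rank two update. For L\"owner regular functions, including the exponential, we deduced the exact worst-case singular values of symmetric updates of every rank.

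For fidelity forced diffusion with a normalised Laplacian and fixed $\tau$, this gave an upper bound on the rank needed for a given operator norm accuracy. For heavy-tailed random fidelity parameters on graphs of small coherence, it gave a lower bound which matches up to logarithmic factors in the accuracy. In particular, on graphs with a rank $K$ weight matrix, the algebraic rates of \cite{BGL} can be improved to the geometric rate $H^k$ uniformly in $\mu$, and no $(k,K)$-method has a better geometric rate.

Several questions remain. We have not optimised the exponent $22$, and we do not know the correct power of $k$ in Corollary \ref{ratecor}. Theorem \ref{rankthm}(a) bounds the cost of storing and applying an approximation, but not the cost of finding it. Lastly, our bounds concern the diffusion operator. The thresholded output of the MBO scheme may tolerate a lower rank, and it would be useful to know when it does.

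\end{document}
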